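# Deterministic Online Multiclass Classification on a Log-Determinant Budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A budgeted kernel classifier may store at most $B$ instances. The mistake bound of Wu, Lu, and Hang for the budgeted multiclass passive-aggressive (BMPA) algorithm contains the sum of the algorithm's own projection errors, so it does not say what a given budget guarantees. We propose a deterministic algorithm, the expiring multiclass Perceptron (EMP), for which this sum is replaced by a spectral quantity. Let $K$ be the Gram matrix of the misclassified instances, and let $k(x,x)\le R^2$. Whenever $\log_2\det(I+8K/\rho)\le(B+1)/12$, EMP makes at most $\big(\sqrt{L_2(g)}+26\|g\|\sqrt{R^2+\rho}\big)^2$ mistakes, for every competitor $g$ with cumulative squared hinge loss $L_2(g)$. The bound has no extra logarithmic factor and does not depend on the number of classes. EMP needs no knowledge of the horizon, the competitor, or $\rho$. For eigenvalues decaying like $j^{-\beta}$, the cost of the budget decreases like $B^{-\beta/2}$, compared with $B^{-1/2}$ in the a priori bounds known for deterministic fixed-budget classifiers. A lower bound shows that this rate is optimal.

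**INDEX TERMS** Budget, eigenvalue decay, log-determinant, online multiclass classification, relative mistake bound, reproducing kernel Hilbert space.

## I. INTRODUCTION

An online kernel classifier represents its hypotheses through stored instances, called support elements (SEs). On noisy data their number grows without limit. A budgeted classifier keeps at most $B$ of them, and the basic question is how many additional mistakes this causes.

For multiclass problems, Wu, Lu, and Hang [1] proposed BMPA, which removes one SE at a time and projects the model onto the remaining ones. Their main theorem adds a projection-error term to the bound of the unbudgeted algorithm [2]. One expects this term to be small when the data are close to a low-dimensional subspace. However, it is determined by the run of the algorithm, and it can grow linearly on easy data.

Two difficulties stand in the way of a guarantee in terms of the data. First, the learner must identify the important directions of a long stream while seeing only $B$ past instances. If it is deterministic, the adversary knows which instances it will keep. Second, replacing an SE disturbs all the class hypotheses, and these disturbances can accumulate.

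We address both difficulties by giving every SE an expiry time and letting the learning rate in each direction depend on how long that direction will remain available. Our contributions are as follows.

1) We propose EMP, a deterministic algorithm that predicts with the same kind of model as BMPA.
2) We prove a mistake bound in which the projection errors are replaced by the scale at which the log-determinant of the Gram matrix fits into the budget. The coefficient of $\sqrt{L_2(g)}$ also drops from 2 to 1.
3) We show that the cost of the budget is optimal up to a constant factor for polynomial eigenvalue decay, and up to a constant in the exponent for exponential decay.
4) We show that none of the three removal strategies studied for BMPA satisfies such a bound.

Section II discusses earlier work, and Section III fixes the setting. Section IV describes EMP, Section V states its guarantees, and Section VI concludes. The proofs are in the Appendix.

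## II. RELATED WORK

### A. ONLINE LEARNING

Our additive update is that of the multiclass Perceptron [3]. Prediction through an inverse matrix, and its analysis by a quadratic potential, come from the second-order Perceptron [4]. Advancing a clock until some stored item expires is the mechanism of the Landlord caching algorithm [5]. Frequent Directions [6] applies a similar uniform decrement to matrices, but it stores linear combinations of instances, which a budget of SEs does not allow.

### B. KERNEL-BASED ONLINE LEARNING

The Forgetron [7] and the randomized budget Perceptron [8] were the first fixed-budget algorithms with mistake bounds; see also [9]. The best deterministic bound of this kind known to us is that of Ahpatron [10]. For binary labels, $R=1$, $B\ge50$, and a given $U$ with $\|g\|\le U\le\sqrt B/4$, it is
$$M\le L_1(g)+O\big(UL_1(g)/\sqrt B+\sqrt B\,\|g\|^2/U\big).$$
Here $M$ is the number of mistakes and $L_1$ is the cumulative hinge loss. The refined bound in [10], and the bounds for budgeted stochastic gradient descent [11] and Nyström gradient descent [12], involve approximation errors produced by the algorithm, as in [1].

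A second line of work stores an instance when its squared distance from the current span exceeds a threshold $\alpha$ [13], [14]. Li and Liao [15] bound the resulting size by a determinant argument, which is a precursor of our Lemma 2. For $T$ rounds and eigenvalues $O(Tj^{-\beta})$, their bound is $O((T/\alpha)^{1/\beta})$. This is $O(T^{2/\beta})$ at the threshold $\alpha=1/T$, which keeps the summed errors of order $\sqrt T$. Their fixed-budget algorithm exploits exponential decay and otherwise has the rate $B^{-1/2}$.

The closest spectral guarantees come from online ridge leverage score sampling [16], [17], which has been used for regression and other curved losses [17], [18]. With probability $1-\delta$, it approximates the covariance at scale $\rho$ using $O(\log\det(I+K/\rho)\log(T/\delta))$ instances. Deterministic streaming approximations with logarithmic overheads are also known [19]. Our lifetime rule uses a quantity of leverage-score type, but EMP does not maintain an approximation of the whole covariance. This lets it work deterministically, on a fixed budget, without the extra logarithm. TABLE 1 compares the deterministic classifiers.

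**TABLE 1.** Deterministic fixed-budget classifiers.

| Method | Classes | Cost of the budget | Norm bound needed as input |
|---|---|---|---|
| BMPA [1] | any number | own projection errors | no |
| Ahpatron [10] | two | rate $B^{-1/2}$ | yes |
| EMP | any number | rate $B^{-1/2}$ always, $B^{-\beta/2}$ under decay $j^{-\beta}$ | no |

## III. PROBLEM SETTING

On round $t=1,\dots,T$, the learner receives $x_t$, predicts $\hat y_t\in\{1,\dots,m\}$, and observes $y_t$. The sequence is arbitrary. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. We put $\phi_t=k(x_t,\cdot)$ and assume $\|\phi_t\|\le R$ for a known $R>0$.

A discriminant is a tuple $g=(g^1,\dots,g^m)\in\mathcal H^m$, with $\|g\|^2=\sum_s\|g^s\|^2$. It predicts $\arg\max_s g^s(x)$, and ties go to the smallest label. Its losses are
$$\ell_t(g)=\max\Big\{0,\,1-g^{y_t}(x_t)+\max_{s\ne y_t}g^s(x_t)\Big\},\qquad L_p(g)=\sum_{t=1}^T\ell_t(g)^p .$$

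When its discriminant $f$ has positive loss, BMPA adds $\tau_t\phi_t$ to $f^{y_t}$ and subtracts it from the highest-scoring wrong class, where $\tau_t=\ell_t(f)/(2\|\phi_t\|^2)$. If the budget is exceeded, it removes an old SE and projects $f$ onto the span of the others, losing $\Delta f_t\in\mathcal H^m$. For $\|\phi_t\|=R$, Theorem 1 of [1] states that
$$\sqrt M\le\sqrt2R\|g\|+2\sqrt{L_2(g)}+2R\sqrt{\|g\|\sum\nolimits_t\|\Delta f_t\|}.\tag{1}$$
The removed SE is the oldest one (BMPA-O), the one with the least projection error (BMPA-P), or the one with the least sum of squared weights (BMPA-S). None of these choices controls the last term of (1).

**Proposition 1:** *Let $m\ge3$ and $B\ge2$. For each of BMPA-O, BMPA-P, and BMPA-S, there are an infinite sequence with $\|\phi_t\|=1$ and a competitor with $\|g\|\le3$ and $L_2(g)\le B$ such that the number of mistakes grows linearly. BMPA-P and BMPA-S err on every round after round $B$.*

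The proof is in Appendix D. For this reason we change the algorithm as well as the analysis.

## IV. A MULTICLASS PERCEPTRON WITH EXPIRY TIMES

### A. EXPIRY PERSPECTIVE

Write $n=B+1$. EMP runs in *phases*. Each phase has a length $N=2^J$ and starts with an empty memory and a clock $c=1$. The clock advances only when $n$ SEs are stored, and the phase ends after $N$ such *ticks*. The mistakes made at one clock value of a phase form a *batch*.

A misclassified instance $x_t$ is stored together with the current clock value $c_t$ and a *lifetime* $h_t\in\{0,\dots,N\}$. It is removed when the clock leaves the value $c_t+h_t$. For $u\ge c$, let
$$V(u)=\operatorname{span}\{\phi_i:\ x_i\text{ is stored and }c_i+h_i\ge u\},$$
and let $P(u)$ be the orthogonal projection onto $V(u)$. These subspaces shrink as $u$ increases.

EMP keeps a vector $\theta\in V(c)^m$ and predicts with
$$f=A^{-1}\theta,\qquad A=I+\sum_{u>c}P(u).\tag{2}$$
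Operators on $\mathcal H$ act on each of the $m$ components. A direction that will survive $r$ more ticks thus has learning rate $1/(r+1)$. Since $A$ maps $V(c)$ onto itself, every $f^s$ is a combination of the stored SEs.

### B. BUDGET MAINTENANCE

Fix $q\ge2$, with default value $q=2$, and put $\mu=R^2/(q^3N)$. On a mistake at round $t$, let $C_t=\sum_i\phi_i\otimes\phi_i$, where $i$ ranges over the current batch up to and including $t$. All earlier members of this batch are still stored. Before inserting $x_t$, compute for $j=0,\dots,J$
$$Q_j=I-P(c+2^j),\qquad Z_j=\frac{Q_jC_tQ_j}{2^j\mu},$$
$$d_j=\|Q_j\phi_t\|^2,\qquad v_j=\langle Q_j\phi_t,(I+Z_j)^{-1}Q_j\phi_t\rangle .$$
The lifetime is
$$h_t=\max\big(\{0\}\cup\{2^j:\ 1\le j\le J,\ d_{j-1}>2q\,v_j\}\big).\tag{3}$$
Informally, an instance is kept for long if the part of it that the long-lived SEs miss is strongly represented in its batch.

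### C. EXPIRING MULTICLASS PERCEPTRON (EMP) ALGORITHM

On a mistake, let $z_t\in\mathcal H^m$ have component $\phi_t$ in class $y_t$, component $-\phi_t$ in class $\hat y_t$, and zero elsewhere.

**Algorithm 1** EMP

```
Input: budget B, kernel k, radius R, parameter q ≥ 2
Initialize: N = 1, c = 1, θ = 0, empty memory
for t = 1, 2, ... do
    Receive x_t, predict with f from (2), and receive y_t
    if the prediction is wrong then
        Compute h_t by (3), store x_t with c_t = c, and set θ = θ + z_t
        while B + 1 SEs are stored do                       ▷ tick
            θ = θ − A⁻¹θ, using the current A
            Remove every SE with c_i + h_i = c, and set c = c + 1
            if c = N + 1 then                               ▷ end of phase
                if the phase had at least (B + 1)N/2 mistakes
                    then N = 2N                             ▷ success
                    else N = 1                              ▷ failure
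                Empty the memory, and set c = 1, θ = 0
```

A tick replaces $\theta$ by $\sum_{u>c}P(u)f$, which lies in $V(c+1)^m$. The expiring SEs are therefore no longer needed, and every prediction uses at most $B$ SEs.

All computations use only the Gram matrix of at most $B+1$ instances. Besides these instances, EMP stores $O(B^2+mB)$ numbers. A tick takes $O(B^3+mB^2)$ arithmetic operations, and an insertion takes $O((J+1)B^3+mB^2)$.

## V. THEORETICAL ANALYSIS

Let $K$ be the Gram matrix of the instances that EMP misclassifies, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define
$$\Gamma(\rho)=\log_q\det\big(I+q^3K/\rho\big).$$

**Theorem 1:** *Let $m\ge2$, $B\ge1$, and $q\ge2$. For every sequence with $\|\phi_t\|\le R$, every $g\in\mathcal H^m$, and every $\rho>0$ with $\Gamma(\rho)\le(B+1)/12$, the number of mistakes of EMP satisfies*
$$M\le\Big(\sqrt{L_2(g)}+26\|g\|\sqrt{R^2+\rho}\Big)^2.\tag{4}$$
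*Moreover, $M\le L_1(g)+D\sqrt{L_1(g)}+D^2$, where $D=26\|g\|\sqrt{R^2+\rho}$.*

The proof is in Appendix A. Replacing $K$ by the Gram matrix of all $T$ instances can only increase $\Gamma$. The theorem therefore also holds with that matrix, and the bound then makes no reference to the algorithm.

By (4), $\sqrt M\le26R\|g\|+\sqrt{L_2(g)}+26\sqrt\rho\,\|g\|$. As in (1), the three terms measure the size of the competitor, its loss, and the cost of the budget. The last term can now be evaluated.

**Corollary 1:** *The following values of $\rho$ are admissible in Theorem 1.*

1) *For $q=2$ and every sequence, $\rho=139R^2M/(B+1)$, provided $M\ge1$.*
2) *For $q=2$ and $\lambda_j\le\Lambda j^{-\beta}$ with $\beta>1$,*
$$\rho=8\Lambda\left(\frac{55}{(B+1)\sin(\pi/\beta)}\right)^{\beta}.$$
3) *For $\lambda_j\le\Lambda\exp(-bj^a)$ with $a,b>0$, and $B$ large enough in terms of $a$ and $b$, $\rho=\Lambda\exp(-\Omega(B^a))$. Here $q$ is chosen from $a$, $b$, and $B$ alone.*

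Part 1 recovers the worst-case rate $B^{-1/2}$, for any number of classes and without a norm bound as input. In part 2 with $\Lambda=O(R^2T)$, a budget of order $T^{1/\beta}$ already gives
$$M\le L_1(g)+O\big(R\|g\|\sqrt{L_1(g)}+R^2\|g\|^2\big),$$
which is the guarantee of the unbudgeted Perceptron up to the constant in the last term. If $\Lambda=O(R^2M)$, a fixed budget competes with norms up to order $B^{\beta/2}/R$. The a priori bounds in [7], [8], [10] stop at order $\sqrt B/R$ or below.

Next we show that the budget term is necessary. A *budget-$B$ learner* holds at most $B$ past instances before each round. Its prediction depends on $x_t$ only through $k(x_t,x_t)$ and the kernel values between $x_t$ and those instances. Its other memory and its running time are unrestricted. Both BMPA and EMP are of this type.

**Theorem 2:** *Let $m\ge2$, $T\ge B$, $0<\sigma\le2R^2/B$, and $0<U\le\sqrt{8/\sigma}$. There is a kernel with $k(x,x)\le R^2$ for which the following holds. For every deterministic budget-$B$ learner, there are a sequence of length $T$ and a competitor with $\|g\|=U$ such that the Gram matrix of the sequence has rank at most $4B$, its eigenvalues are at most $T\sigma$, and*
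$$M=T,\qquad\sqrt M=\sqrt{L_2(g)}+U\sqrt{T\sigma/8}.$$

Take $\Lambda=R^2T$ and $\sigma=R^2(4B)^{-\beta}$. The sequence then satisfies the assumption of part 2 of the corollary, and it forces a term of order $\|g\|\sqrt{\Lambda B^{-\beta}}$. This matches the upper bound up to a factor depending only on $\beta$. Since $T$ is arbitrary, the term $26R\|g\|$ cannot absorb it. Similarly, $\sigma=R^2\exp(-b(4B)^a)$ matches part 3 up to the constant in the exponent.

*Remark 1:* Once $B$ exceeds an absolute constant, part 1 shows that EMP makes $O(B)$ mistakes in total on each sequence of Proposition 1. The corresponding version of BMPA makes infinitely many.

*Remark 2:* The constants have not been optimized. They are larger than those of [10] for flat spectra, and (1) can be smaller than (4) on a run where the projection errors of BMPA happen to be small. Also, (1) extends to the learner's own squared hinge loss, whereas Theorem 1 concerns mistakes only.

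## VI. CONCLUSION

A deterministic multiclass learner with a fixed budget proportional to $\log\det(I+K/\rho)$ satisfies a Perceptron-type bound with $R^2$ replaced by $O(R^2+\rho)$. This replaces the projection errors in the BMPA bound by a property of the data, and the resulting rate is optimal for polynomially decaying spectra. We do not know whether the log-determinant can be replaced, for all spectra, by the smaller effective dimension $\operatorname{tr}K(K+\rho I)^{-1}$. The practical performance of EMP also remains to be studied.

## APPENDIX

### A. PROOF OF THEOREM 1

We work in the finite-dimensional span of $\phi_1,\dots,\phi_T$. We use the following standard facts [20]: eigenvalue interlacing, the equality of the nonzero spectra of $XX^*$ and $X^*X$, and the monotonicity and concavity of $X\mapsto\ln\det(I+X)$ on positive semidefinite operators. This function is also subadditive, because
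$$\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big)\le\det(I+X)\det(I+Y).$$

For a set $S$ of mistake rounds, put
$$\Theta(S)=\sum_{t\in S}z_t,\qquad C(S)=\sum_{t\in S}\phi_t\otimes\phi_t,\qquad\gamma(S)=\log_q\det\big(I+q^3C(S)/R^2\big).$$

In Lemmas 1–3, $S$ is the set of mistakes of one phase of length $N=2^J$, possibly unfinished, and $\gamma=\gamma(S)$. Let $S_c$ be its batch at clock value $c$, which may be empty. Put
$$W=I+\frac{C(S)}{N\mu},\qquad\text{so that}\quad\ln\det W=\gamma\ln q.$$
Finally, let $\kappa_t=\langle\phi_t,A^{-1}\phi_t\rangle$, where $A$ is the operator used for the prediction on round $t$.

**Lemma 1:** $\|\Theta(S)\|^2\le4N\sum_{t\in S}\kappa_t$.

*Proof:* Consider $\Phi=\langle\theta,A^{-1}\theta\rangle$, which starts at zero. On a mistake we have $\langle f,z_t\rangle\le0$. Adding $z_t$ to $\theta$ with $A$ held fixed therefore raises $\Phi$ by at most $2\kappa_t$. Inserting $x_t$ can only increase $A$, which does not raise $\Phi$.

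At a tick, $\theta$ becomes $(A-I)f$, and $A$ becomes $A'=A-P(c+1)\succeq A-I$. The new potential is
$$\max_{w\in\mathcal H^m}\big\{2\langle(A-I)f,w\rangle-\langle w,A'w\rangle\big\}\le\langle f,(A-I)f\rangle=\Phi-\|f\|^2 .$$

Now let $c,\theta,A,\Phi$ denote the final values in the phase, before any reset. Let $f_{(1)},\dots,f_{(c-1)}$ be the vectors subtracted at the ticks. Then
$$\Theta(S)=\theta+\sum_{i<c}f_{(i)},\qquad\Phi+\sum_{i<c}\|f_{(i)}\|^2\le2\sum_{t\in S}\kappa_t .$$
Since $c_t+h_t\le2N$ for all $t\in S$, we have $\|A\|\le1+2N-c$. Also $\|\theta\|^2\le\|A\|\Phi$. The Cauchy–Schwarz inequality gives
$$\|\Theta(S)\|^2\le(\|A\|+c-1)\Big(\Phi+\sum_{i<c}\|f_{(i)}\|^2\Big)\le4N\sum_{t\in S}\kappa_t.\qquad\blacksquare$$

**Lemma 2:** $\sum_{t\in S}h_t\le6N\gamma$.

*Proof:* Let $Y_c=W^{-1/2}C(S_c)W^{-1/2}/\mu$. Then
$$\sum_c\operatorname{tr}Y_c=N\operatorname{tr}(I-W^{-1})\le N\ln\det W.\tag{5}$$
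For $1\le u\le2N$, define
$$H_u=W^{1/2}\Big(I+\sum_{c<u}\Big(\frac{Y_c}{u-c}-I\Big)_+\Big)W^{1/2},$$
where $(\cdot)_+$ denotes the positive part. We have $H_u\succeq I$, and $H_u\succeq C(S_c)/((u-c)\mu)$ for every $c<u$.

Write $\ln_+y=\ln\max\{1,y\}$. By subadditivity,
$$\ln\det H_u\le\ln\det W+\sum_{c<u}\sum_i\ln_+\frac{\lambda_i(Y_c)}{u-c}.$$
For $y\ge0$ we have $\sum_{r\ge1}\ln_+(y/r)\le\int_0^y\ln(y/r)\,dr=y$. Together with (5), this gives
$$\sum_{u=1}^{2N}\ln\det H_u\le3N\ln\det W.\tag{6}$$

Fix $u$. Call $t\in S$ a *member* if $c_t<u\le c_t+h_t$. Call a member *late* if also $u-c_t>h_t/2$. When a member arrives, $V(u)$ is exactly the span of the earlier members.

Let $t$ be late, with $h_t=2^j$. All subspaces below are taken just before its insertion. Put
$$F=I+\frac{C_t}{2^j\mu},\qquad\eta=(I+Z_j)^{-1}Q_j\phi_t,\qquad\zeta=F\eta .$$
Since $C_t\preceq C(S_{c_t})$ and $u-c_t\le2^j$, we have $F\preceq2H_u$. Since $Q_j\eta=\eta$, we have $Q_j\zeta=(I+Z_j)\eta=Q_j\phi_t$. Hence $\zeta-\phi_t\in V(c_t+2^j)\subseteq V(u)$. Furthermore,
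$$\langle\zeta,H_u^{-1}\zeta\rangle\le2\langle\zeta,F^{-1}\zeta\rangle=2v_j<\frac{d_{j-1}}q\le\frac{\operatorname{dist}(\phi_t,V(u))^2}{q}.$$
The last two steps use (3) and the inclusion $V(u)\subseteq V(c_t+2^{j-1})$.

Consider the squared distance of a member from the span of the earlier members. Passing from the original inner product to $\langle\cdot,H_u^{-1}\cdot\rangle$ does not increase it. For a late member, we have just shown that it is positive and shrinks by a factor of at least $q$.

Discard the members at distance zero. A Gram determinant is the product of the successive squared distances. The ratio of the Gram determinants of the remaining members in the two inner products is therefore at most $q^{-n_u}$, where $n_u$ is the number of late members. This ratio is the determinant of the compression of $H_u^{-1}$ to their span. By interlacing and $H_u\succeq I$, it is at least $1/\det H_u$. Thus
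$$n_u\ln q\le\ln\det H_u .$$
Each $t$ is late for exactly $h_t/2$ values of $u$. Summing over $u$ and using (6) proves the lemma. ∎

**Lemma 3:** $\sum_{t\in S}\kappa_t\le R^2(3n+45\gamma)$.

*Proof:* We first bound a single $\kappa_t$. The projections $P(u)$ are nested, so they have a common eigenbasis. Checking on this basis gives
$$A^{-1}=\sum_{r\ge1}\frac{I-P(c+r)}{r(r+1)}.$$
For $j\ge1$, the weights with $2^{j-1}<r\le2^j$ sum to at most $2^{-j}$. Those with $r>N$ sum to at most $1/N$. Hence
$$\kappa_t\le\frac{R^2}N+\sum_{j=0}^J2^{-j}d_j.\tag{7}$$

Let $w_{t,j}=\|(I+Z_j)^{-1}Q_j\phi_t\|^2$, so that $v_j\le\sqrt{d_jw_{t,j}}$. Put $i=0$ if $h_t=0$, and $i=\log_2h_t$ otherwise. For $i<j\le J$ the test in (3) fails, and therefore
$$d_{j-1}\le2q\sqrt{d_jw_{t,j}}\le\frac{d_j}4+4q^2w_{t,j}.$$
For $E=\sum_{j=i}^J2^{-j}d_j$, this yields
$$E\le\frac{R^2}N+\frac E2+8q^2\sum_{j=1}^J2^{-j}w_{t,j}.\tag{8}$$

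If $i\ge1$, the remaining terms of (7) satisfy $\sum_{j<i}2^{-j}d_j\le2d_i$. We claim that $d_i\le h_tR^2/N$. For $i=J$ this is immediate. For $i<J$, the inequality $C_t\succeq\phi_t\otimes\phi_t$ gives $v_{i+1}\le2^{i+1}\mu$. Hence $d_i\le2qv_{i+1}\le4q\mu h_t\le h_tR^2/N$, because $q\ge2$. Combining the claim with (7) and (8), we obtain
$$\kappa_t\le(3+2h_t)\frac{R^2}N+16q^2\sum_{j=1}^J2^{-j}w_{t,j}.\tag{9}$$

Next fix a batch $S_c$ and an index $j\ge1$. Let $G(Z)=\operatorname{tr}Z(I+Z)^{-1}$. We follow $G(Z_j)$ through the batch, starting from zero. No SE is removed during a batch, so each mistake changes $Z_j$ in two steps.

- First, $Z_j$ gains $\psi\otimes\psi$, where $\psi=Q_j\phi_t/\sqrt{2^j\mu}$. Let $Z_j$ denote the value after this step, which is the one used in (3). By the Sherman–Morrison formula, $G$ increases by
$$\frac{\|(I+Z_j)^{-1}\psi\|^2}{1-\langle\psi,(I+Z_j)^{-1}\psi\rangle}\ge\frac{w_{t,j}}{2^j\mu}.$$
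- Second, if $h_t\ge2^j$, the insertion may lower the rank of $Q_j$ by one. The Gram matrix of the projected batch then decreases by a positive semidefinite matrix of rank at most one. By interlacing, $G$ decreases by at most 1.

The Gram matrix of the projected batch is dominated by that of the batch itself. The final value of $G(Z_j)$ is therefore at most $G(C(S_c)/(2^j\mu))$, and
$$\sum_{t\in S_c}\frac{w_{t,j}}{2^j\mu}\le G\Big(\frac{C(S_c)}{2^j\mu}\Big)+\big|\{t\in S_c:h_t\ge2^j\}\big|.\tag{10}$$

For $y\ge0$ we have $\frac y{1+y}\le\log_2\frac{1+2y}{1+y}$. By telescoping and then concavity,
$$\sum_{c=1}^N\sum_{j\ge1}G\Big(\frac{C(S_c)}{2^j\mu}\Big)\le\sum_{c=1}^N\log_2\det\Big(I+\frac{C(S_c)}\mu\Big)\le N\gamma\log_2q .$$
The counts in (10) sum over $c$ and $j\ge1$ to at most $\sum_th_t/2$, which is at most $3N\gamma$ by Lemma 2. Also $|S|\le nN$, since all members of a batch are stored together. Summing (9) over the phase gives
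$$\sum_{t\in S}\kappa_t\le R^2\Big(3n+12\gamma+\frac{16(\log_2q+3)}q\,\gamma\Big)\le R^2(3n+45\gamma),$$
where we used $16(\log_2q)/q\le9$ and $48/q\le24$. ∎

*Proof of Theorem 1:* By Lemmas 1 and 3, every phase satisfies
$$\|\Theta(S)\|^2\le12NR^2\big(n+15\gamma(S)\big).\tag{11}$$

In a completed phase, exactly $n$ SEs are stored at each of the $N$ ticks, and $x_t$ is stored at no more than $1+h_t$ of them. Thus $nN\le|S|+\sum_th_t$. A failed phase has $|S|<nN/2$, so Lemma 2 gives
$$\gamma(S)>n/12.\tag{12}$$

Cut the run after each failure, and call the pieces *cycles*. The phases of a cycle have lengths $1,2,\dots,N$, and all but the last are successful. Let $S$ now be the set of mistakes of a cycle.

Suppose $N\ge2$. The first phase has exactly $n$ mistakes, so $|S|\ge n+\frac n2(N-2)=nN/2$. The square roots of the phase lengths sum to at most $(2+\sqrt2)\sqrt N$. By (11), the monotonicity of $\gamma$, and $24(2+\sqrt2)^2<280$, we get
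$$\|\Theta(S)\|^2\le280R^2|S|\Big(1+\frac{15\gamma(S)}n\Big).\tag{13}$$
If $N=1$, then (13) follows from Lemma 1 and $\kappa_t\le R^2$.

Suppose there are $p$ failures. Let $S^{(1)},\dots,S^{(p+1)}$ be the mistake sets of the cycles, the last of which may be empty. For $1\le r\le p+1$ and real $x\ge r$, concavity and monotonicity give
$$\sum_{i=1}^r\gamma(S^{(i)})\le x\,\Gamma(xR^2).\tag{14}$$
If $pR^2\ge\rho$, then (12) and (14) would give $pn/12<p\,\Gamma(pR^2)\le pn/12$. Hence $p<\rho/R^2$.

Apply (14) with $r=p+1$ and $x=1+\rho/R^2$. Since $\Gamma(xR^2)\le n/12$,
$$\sum_{i=1}^{p+1}\Big(1+\frac{15\gamma(S^{(i)})}n\Big)\le\frac94\Big(1+\frac\rho{R^2}\Big).$$
Let $\mathcal M$ be the set of all mistakes. By (13) and the Cauchy–Schwarz inequality,
$$\|\Theta(\mathcal M)\|^2\le630\,M(R^2+\rho).$$

For $t\in\mathcal M$ we have $\langle g,z_t\rangle=g^{y_t}(x_t)-g^{\hat y_t}(x_t)\ge1-\ell_t(g)$. As $\sqrt{630}<26$, summing gives
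$$M\le\sum_{t\in\mathcal M}\ell_t(g)+D\sqrt M .$$
Bounding the sum by $\sqrt{ML_2(g)}$ proves (4). Bounding it by $L_1(g)$ gives $\sqrt M\le D+\sqrt{L_1(g)}$, and substituting this back proves the second claim. ∎

### B. PROOF OF COROLLARY 1

For part 1, $\Gamma(\rho)\le8\operatorname{tr}K/(\rho\ln2)$. The claim follows from $\operatorname{tr}K\le R^2M$ and $96/\ln2<139$.

For part 2,
$$\Gamma(\rho)\le\int_0^\infty\log_2\Big(1+\frac{8\Lambda}{\rho x^\beta}\Big)dx=\frac{\pi(8\Lambda/\rho)^{1/\beta}}{\ln2\,\sin(\pi/\beta)}=\frac{\pi n}{55\ln2}<\frac n{12}.$$

For part 3, put $p=\lfloor n/100\rfloor$ and $\tau=\sum_{j>p}\exp(-bj^a)=\exp(-\Omega(B^a))$. Take $B$ so large that $n\ge100$ and $\tau\le1/16$. Choose $q=\tau^{-1/4}$ and $\rho=\Lambda/q$. Then
$$\Gamma(\rho)\le p\log_q(1+q^4)+\frac{q^4\tau}{\ln q}\le4.1p+1.5\le\frac n{12}.\qquad\blacksquare$$

### C. PROOF OF THEOREM 2

Take $4B$ points with orthogonal feature vectors of squared norm $r^2=B\sigma/2\le R^2$. Give label 1 to $2B$ of them and label 2 to the others.

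On any round, all unstored points present the same kernel values to the learner, so they would receive the same prediction. Choose a label in $\{1,2\}$ different from that prediction. Present the least-used unstored point with this label. The learner then errs on every round.

There are at least $B$ candidates on round $t$, so the chosen point has appeared at most $(t-1)/B$ times. Each point therefore appears at most $T/B+1\le2T/B$ times in total. The nonzero eigenvalues of the Gram matrix are these counts multiplied by $r^2$, so they are at most $T\sigma$.

Put $\delta=U\sqrt{\sigma/8}\le1$. For $s=1,2$, let $g^s$ be $\delta/r^2$ times the sum of the feature vectors with label $s$. Let the other components be zero. Then $\|g\|^2=4B\delta^2/r^2=U^2$, and $\ell_t(g)=1-\delta$ on every round. Hence $\sqrt M-\sqrt{L_2(g)}=\delta\sqrt T$. ∎

### D. PROOF OF PROPOSITION 1

We use the linear kernel on the unit sphere of a Hilbert space, with orthonormal vectors $u_0,u_1,a_0,\dots,a_{B-1},\xi_1,\xi_2,\dots$. Every label is 2, and only the class-2 component of $g$ is nonzero. An instance orthogonal to all SEs has zero scores. It is misclassified and receives weights $1/2$ and $-1/2$ in classes 2 and 1. Both sequences below are linearly independent, as assumed in [1].

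*BMPA-P and BMPA-S.* Present $a_1,\dots,a_{B-1}$, followed by
$$b=\varepsilon\sum_{i=1}^{B-1}a_i+\sqrt{1-(B-1)\varepsilon^2}\,a_0$$
for a small $\varepsilon>0$. The instance $b$ receives weights $\tau$ and $-\tau$ in classes 2 and 3, where $\tau=1/2-(B-1)\varepsilon/4$. For $t>B$, present $\phi_t=(u_{t\bmod2}+\xi_t)/\sqrt2$.

On round $B+1$, the removal score of $b$ is at most $2\tau^2=1/2-\Omega(\varepsilon)$ under either strategy. The score of each $a_i$ is at least $1/2-O(\varepsilon^2)$. So $b$ is removed. Projection adds $\varepsilon$ times its weights to those of each $a_i$, whose squared weights now sum to more than $1/2$.

On every later round, $a_1,\dots,a_{B-1},\phi_{t-1},\phi_t$ are orthonormal. By induction, the algorithm errs and removes $\phi_{t-1}$. The competitor with class-2 component $\sqrt2(u_0+u_1)$ has norm 2 and $L_2(g)=B$.

*BMPA-O.* Use blocks of $B$ rounds. Block $i$ starts with $(u_{i\bmod2}+\xi_t)/\sqrt2$ and continues with $\phi_t=\omega\phi_{t-1}+\sqrt{1-\omega^2}\,\xi_t$, where $\omega=2^{-1/(2B)}$.

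After an update on $\phi_{t-1}$, the margin on it is at most 1. Within a block, the margin on $\phi_t$ is then at most $\omega<1$, which causes another update. By induction, the memory at the end of a block consists of that block. It is orthogonal to the first instance of the next block, so every block starts with a mistake. The competitor with class-2 component $2(u_0+u_1)$ has norm $2\sqrt2$ and zero loss. ∎

## REFERENCES

[1] C.-H. Wu, H. H.-S. Lu, and H.-M. Hang, "Budgeted passive-aggressive learning for online multiclass classification," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3040816.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, vol. 7, pp. 551–585, 2006.

[3] K. Crammer and Y. Singer, "Ultraconservative online algorithms for multiclass problems," *J. Mach. Learn. Res.*, vol. 3, pp. 951–991, 2003.

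[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order Perceptron algorithm," *SIAM J. Comput.*, vol. 34, no. 3, pp. 640–668, 2005.

[5] N. E. Young, "On-line file caching," *Algorithmica*, vol. 33, no. 3, pp. 371–383, 2002.

[6] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. KDD*, 2013.

[7] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "The Forgetron: A kernel-based Perceptron on a budget," *SIAM J. Comput.*, vol. 37, no. 5, pp. 1342–1372, 2008.

[8] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Tracking the best hyperplane with a simple budget Perceptron," *Mach. Learn.*, vol. 69, pp. 143–167, 2007.

[9] I. Sutskever, "A simpler unified analysis of budget Perceptrons," in *Proc. ICML*, 2009, pp. 985–992.

[10] Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang, "Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound," in *Proc. AAAI*, 2024, arXiv:2312.07032.

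[11] Z. Wang, K. Crammer, and S. Vucetic, "Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training," *J. Mach. Learn. Res.*, vol. 13, pp. 3103–3131, 2012.

[12] J. Lu, S. C. H. Hoi, J. Wang, P. Zhao, and Z.-Y. Liu, "Large scale online kernel learning," *J. Mach. Learn. Res.*, vol. 17, no. 47, pp. 1–43, 2016.

[13] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2275–2285, 2004.

[14] F. Orabona, J. Keshet, and B. Caputo, "Bounded kernel-based online learning," *J. Mach. Learn. Res.*, vol. 10, pp. 2643–2666, 2009.

[15] J. Li and S. Liao, "Improved kernel alignment regret bound for online kernel learning," in *Proc. AAAI*, 2023, arXiv:2212.12989.

[16] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[17] D. Calandriello, A. Lazaric, and M. Valko, "Second-order kernel online convex optimization with adaptive sketching," in *Proc. ICML*, 2017, arXiv:1706.04892.

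[18] R. Jézéquel, P. Gaillard, and A. Rudi, "Efficient online learning with kernels for adversarial large scale problems," in *Proc. NeurIPS*, 2019, arXiv:1902.09917.

[19] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou, "Near optimal linear algebra in the online and sliding window models," in *Proc. FOCS*, 2020, arXiv:1805.03765.

[20] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2012.
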